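# The cost of estimating expected information gains without adaptive importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goda, Hironaka and Iwamoto showed that, under moment conditions, multilevel Monte Carlo estimates the expected information gain to root-mean-square accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations of the forward model. In their analysis importance sampling leaves this order unchanged, and they propose quasi-Monte Carlo points as a further improvement. We determine how far any choice of points made independently of the forward model can go when the experiment is repeated many times. We assume a uniform prior on $[0,1]^d$, a forward model in the unit ball of $C^r$ with more than $d$ outputs, and Gaussian noise of level $\sigma\to0$. Only evaluations of the forward model are counted. For $\varepsilon=\sigma^\lambda$ we find the exact exponent of the worst-case cost, for every $\lambda>0$. If $2\le r<d/2$, this exponent has infinitely many breakpoints as a function of $\lambda$. We also determine exactly when adaptive sampling lowers the exponent. The gain can be arbitrarily large: for every $r\ge2$ there is a regime in which importance sampling costs $\varepsilon^{-2-o(1)}$ and every non-adaptive algorithm costs at least $\varepsilon^{-r}$.

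**Keywords:** expected information gain, Bayesian experimental design, importance sampling, multi-index Monte Carlo, lower bounds

## 1 Introduction

A Bayesian experimental design is commonly judged by its expected information gain [15], and computing this number is often the expensive part of comparing designs. Let $\theta\in\mathbb R^d$ be the uncertain parameter and $g(\theta)\in\mathbb R^w$ the model response. Suppose that the response is measured $N_e$ times with independent standard Gaussian errors. The sample mean is a sufficient statistic, so the data model is
$$Y=g(\theta)+\sigma\epsilon,\qquad \epsilon\sim N(0,I_w),\qquad \sigma=N_e^{-1/2}. \tag{1}$$
We take $\theta$ uniform on $[0,1]^d$. Write $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density in any dimension, and $p(y)=\int\varphi_\sigma(y-g(\theta))\,d\theta$ for the density of $Y$. The expected information gain is
$$U(g)=\mathbb E\left[\log\frac{\varphi_\sigma(Y-g(\theta))}{p(Y)}\right]=-\int p\log p-\frac w2\log(2\pi e\sigma^2). \tag{2}$$

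Goda, Hironaka and Iwamoto [8] charge one unit for each evaluation of $g$. They prove that an antithetic multilevel Monte Carlo (MLMC) estimator reaches accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$, for a fixed model satisfying certain moment conditions. They add importance sampling to prevent underflow and reduce variance, and obtain the same order. They also ask what can be saved by using quasi-Monte Carlo (QMC) points.

These two modifications differ in kind. Prior samples and QMC points can be listed before $g$ is ever evaluated, whereas an importance distribution that approximates the posterior is built from earlier evaluations. We call algorithms of the first kind *non-adaptive*, and ask how cheap they can be when $N_e$ grows as $\varepsilon$ decreases.

For the unit ball of $C^r$, with $w>d$ and $\varepsilon=\sigma^\lambda$, we show that the answer is $\sigma^{-\kappa(\lambda)+o(1)}$, with $\kappa$ given explicitly in Theorem 1. The formula is a maximum of terms indexed by an integer $k$. The $k$-th term arises because $k$ distant parameter values may explain the same data. Their joint effect on $U$ can be seen only by evaluating $g$ near all $k$ of them. Importance sampling finds such tuples deliberately, while a non-adaptive algorithm meets them only by chance.

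Section 2 reviews earlier work. Section 3 proves the matching bounds and then compares them with importance sampling. Section 4 works out three examples, and Section 5 lists what remains open.

## 2 Earlier estimators and their sampling points

The nested Monte Carlo estimator [19] costs $O(\varepsilon^{-3})$, and the MLMC estimator of [8] costs $O(\varepsilon^{-2})$. Under smoothness assumptions, Kaarnioja and Schillings [13] and Bartuska et al. [2] reach almost $O(\varepsilon^{-1})$ with QMC rules. Bartuska, Liu and Tempone [3] obtain higher orders with median randomized QMC. Huan and Marzouk [12] use polynomial surrogates and reuse samples, and Coons and Huan [6] use cheaper models as control variates. The rates just quoted are upper bounds for particular estimators at a fixed noise level.

For concentrated posteriors, Beck et al. [4] use Laplace-based importance sampling, which is combined with MLMC in [5, 8]. Schillings, Sprungk and Wacker [20] show that prior-based importance sampling deteriorates as the noise vanishes, and give conditions under which the Laplace-based version does not. Such results leave open whether better fixed points, or a better use of the same evaluations, could replace importance sampling. We know of no earlier lower bound for $U$ that answers this question.

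Several of our tools come from elsewhere.

- Correcting an interpolant by Monte Carlo, and the random-bump argument in Theorem 3, go back to Bakhvalov [1].
- Our estimator uses a hierarchy of interpolants as in Heinrich [10], and multi-indices as in Haji-Ali, Nobile and Tempone [9].
- Estimating the terms of a Taylor expansion by truncated multilinear statistics is familiar from the estimation of density functionals [14, 18].
- Hiding information in $k$-fold coincidences is an idea used in distribution testing [17].

For linear problems, polynomial gaps between adaptive and non-adaptive randomized algorithms were found by Heinrich [11].

## 3 Non-adaptive algorithms

### 3.1 Setting and main result

Fix integers $d,w,r\ge1$ and put $s=r/d$. Let
$$\mathcal G=\{g\in C^r([0,1]^d;\mathbb R^w):\ \|\partial^\alpha g\|_\infty\le1\text{ for all }|\alpha|\le r\}.$$
An *algorithm* evaluates $g$ at one point after another, stops, and returns a real number. It may use random numbers and unlimited computation. An evaluation returns $g$ and its derivatives up to order $r$, although our upper bounds use only values.

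The algorithm is *non-adaptive* if its sequence of points depends only on its random numbers. The stopping rule and the output may depend on the answers. This covers the MLMC estimator of [8] without importance sampling, with or without sample reuse. It also covers deterministic and randomized QMC versions with preassigned sample sizes.

Let $n^{\rm non}(\varepsilon,\sigma)$ be the infimum of all $n$ for which some non-adaptive algorithm has, for every $g\in\mathcal G$, root-mean-square error at most $\varepsilon$ and expected number of evaluations at most $n$. Define $n^{\rm ad}(\varepsilon,\sigma)$ in the same way over all algorithms.

For $\lambda>0$ put
$$\kappa_1=\frac{2(1+\lambda)}{1+2s},\qquad \mathcal K=\{k\in\mathbb Z_{>0}:\ k(1-2s)>1\},$$
and for $k\in\mathcal K$ put
$$\kappa_k=\min\left\{d-2r+2+\frac{2\lambda-d}{k},\ \ \frac1s\Big(1+\frac\lambda k\Big)\Big(1-\frac1k\Big)\right\}. \tag{3}$$
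The set $\mathcal K$ never contains $1$, and it is empty if $s\ge1/2$.

**Theorem 1.** *Let $w>d$ and $\lambda>0$. As $\sigma\to0$,*
$$n^{\rm non}(\sigma^\lambda,\sigma)=\sigma^{-\kappa(\lambda)+o(1)},\qquad \kappa(\lambda)=\max\Big\{\frac1s,\ \kappa_1,\ \sup_{k\in\mathcal K}\kappa_k\Big\}.$$

The proof is completed in Section 3.4. From now on $\varepsilon=\sigma^\lambda$, and $\sigma$ is sufficiently small. Constants $c,C>0$ may depend on $d,w,r,\lambda$ and on other fixed exponents and orders. They never depend on $\sigma$, on $g$ or on the surrogate introduced next.

### 3.2 Expansion around a surrogate

Let $\hat g:[0,1]^d\to\mathbb R^w$ be bounded and measurable. In the surrogate model $Y=\hat g(\theta)+\sigma\epsilon$, let $\hat p$ be the density of $Y$, and let
$$q(\theta\,|\,y)=\varphi_\sigma(y-\hat g(\theta))/\hat p(y)$$
be the posterior density. Given $Y$, let $\theta_1,\theta_2,\dots$ be independent draws from $q(\cdot\,|\,Y)$. Each pair $(\theta_\nu,Y)$ then has the law of $(\theta,Y)$. We write $\hat{\mathbb E}$, $\hat{\mathbb P}$ and $\|\cdot\|_j$ for expectations, probabilities and $L^j$ norms in this model.

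For another forward model $f$, define the importance weight
$$W_f(\theta,Y)=\frac{\varphi_\sigma(Y-f(\theta))}{\varphi_\sigma(Y-\hat g(\theta))}.$$
Then $R:=p(Y)/\hat p(Y)=\hat{\mathbb E}[W_g\,|\,Y]$. We also put
$$I_k=\hat{\mathbb E}[(R-1)^k],\qquad X=\log\hat p(\hat g(\theta)+\sigma\epsilon)-\log\hat p(g(\theta)+\sigma\epsilon).$$

**Lemma 1.** *If $\|f-\hat g\|_\infty\le\sigma$ and $\|f'-\hat g\|_\infty\le\sigma$, then*
$$|W_f-W_{f'}|\le(1+|\epsilon|)e^{|\epsilon|}\,\|f-f'\|_\infty/\sigma. \tag{4}$$
*If $\|g-\hat g\|_\infty\le\rho\sigma$ with $\rho\le1$, then $\mathbb E[X^2]\le C\rho^2$, and for every fixed $K\ge2$,*
$$U(g)=U(\hat g)+\mathbb E[X]-\sum_{k=2}^K\frac{(-1)^k}{k(k-1)}I_k+O(\rho^{K+1}). \tag{5}$$

*Proof.* With $\Delta=(f(\theta)-\hat g(\theta))/\sigma$ we have $W_f=\exp(\Delta\cdot\epsilon-|\Delta|^2/2)$. On the unit ball, the gradient of this expression in $\Delta$ has norm at most $(1+|\epsilon|)e^{|\epsilon|}$. This gives (4).

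Next, $\sigma\nabla\log\hat p(Y)=-\hat{\mathbb E}[\epsilon\,|\,Y]$. Integrating along $f_t=\hat g+t(g-\hat g)$ and changing measure gives
$$\mathbb E[X^2]\le\rho^2\int_0^1\hat{\mathbb E}\Big[W_{f_t}\,\big|\hat{\mathbb E}[\epsilon\,|\,Y]\big|^2\Big]dt\le\rho^2\sup_t\|W_{f_t}\|_2\,\|\epsilon\|_4^2\le C\rho^2.$$

Finally, (2) gives $U(g)=U(\hat g)+\mathbb E[X]-\hat{\mathbb E}[R\log R]$. For all $z\ge0$,
$$\Big|z\log z-(z-1)-\sum_{k=2}^K\frac{(-1)^k(z-1)^k}{k(k-1)}\Big|\le C|z-1|^{K+1}.$$
Near $z=1$ this is Taylor's theorem, and away from $1$ the ratio of the two sides is bounded. We have $\hat{\mathbb E}[R]=1$, and $\|R-1\|_{K+1}\le C\rho$ by (4). Hence (5) follows. ∎

The next lemma bounds the probability that several posterior draws fall in prescribed sets.

**Lemma 2.** *Let $g\in\mathcal G$ and $\|g-\hat g\|_\infty\le\sigma$. For measurable $A_1,\dots,A_k\subset[0,1]^d$,*
$$\hat{\mathbb P}[\theta_1\in A_1,\dots,\theta_k\in A_k]\le C\,|A_1|\prod_{\nu=2}^k\min\{1,\sigma^{-d}|A_\nu|\}.$$

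*Proof.* Fix $y$ and let $z(\theta)=|y-\hat g(\theta)|/\sigma$. The points $\theta'\in[0,1]^d$ within distance $\sigma$ of $\theta$ have volume at least $c\sigma^d$, and they satisfy $|\hat g(\theta')-\hat g(\theta)|\le C\sigma$. Therefore
$$\hat p(y)\ge c\,\sigma^de^{-Cz(\theta)}\varphi_\sigma(y-\hat g(\theta)), \tag{6}$$
that is, $q(\theta\,|\,y)\le C\sigma^{-d}e^{Cz(\theta)}$.

Since $q(\theta\,|\,y)$ is a decreasing function of $z(\theta)$, it follows that $\sup_\theta q(\theta\,|\,y)\le C\sigma^{-d}e^{Cz(\theta_1)}$ for any point $\theta_1$. Thus, given $(\theta_1,Y)$, the events $\theta_\nu\in A_\nu$ for $\nu\ge2$ are independent, with probabilities at most $Ce^{Cz(\theta_1)}\min\{1,\sigma^{-d}|A_\nu|\}$. Here $z(\theta_1)$ is the norm of a standard Gaussian vector independent of the uniform variable $\theta_1$. Taking expectations proves the claim. ∎

### 3.3 A multi-index estimator and its variance

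Let $\mathcal Q_\ell$ be the partition of $[0,1]^d$ into $m_\ell=2^{d\ell}$ equal cubes. Let $g_\ell$ be the piecewise tensor-product interpolant of $g$ of degree $r-1$ in each variable. It uses $O(1)$ values of $g$ per cube, and it satisfies
$$\|g-g_\ell\|_\infty\le\rho_\ell\,\sigma,\qquad \rho_\ell:=C_0m_\ell^{-s}/\sigma.$$

Fix $x>1/s$, and let $\ell_0$ be the first level with $n:=m_{\ell_0}\ge\sigma^{-x}$. Take $\hat g=g_{\ell_0}$ and $\rho=\rho_{\ell_0}=O(\sigma^{sx-1})$. Choose a fixed $K\ge2$ with $\rho^{K+1}=o(\varepsilon)$, and a level $L=O(\log(1/\sigma))$ above $\ell_0$ with $\rho_L=o(\varepsilon)$.

We estimate the terms of (5) separately. The number $U(\hat g)$ is determined by the grid values. We estimate $\mathbb E[X]$ by averaging $n$ independent copies of $X$. It remains to treat $I_2,\dots,I_K$.

For $\ell>\ell_0$ and $Q\in\mathcal Q_\ell$, define
$$V_\ell=W_{g_\ell}-W_{g_{\ell-1}},\qquad D_Q=\hat{\mathbb E}[V_\ell1_{\{\theta\in Q\}}\,|\,Y],\qquad D_\ell=\sum_{Q\in\mathcal Q_\ell}D_Q.$$
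Once $\hat g$ is known, $D_Q$ is determined as a function of $Y$ by $O(1)$ values of $g$ in $Q$ and its parent cube. By (4), $\|D_\ell\|_j\le\|V_\ell\|_j\le C\rho_\ell$ for every fixed $j$, and $R-1=\sum_{\ell>\ell_0}D_\ell$ in $L^j$. Summing over multi-indices $\boldsymbol\ell=(\ell_1,\dots,\ell_k)$ with entries above $\ell_0$, we get
$$I_k=\sum_{\boldsymbol\ell}I_{\boldsymbol\ell},\qquad I_{\boldsymbol\ell}=\hat{\mathbb E}\prod_{\nu=1}^kD_{\ell_\nu},\qquad |I_{\boldsymbol\ell}|\le C\prod_{\nu=1}^k\rho_{\ell_\nu}. \tag{7}$$
The multi-indices with an entry above $L$ contribute $O(\rho_L)$ in total, and we drop them. For each of the others, put
$$t_\nu=\max\Big\{1,\frac{\min\{m_{\ell_\nu},\sigma^{-d}\}}n\Big\},\qquad t=(t_1\cdots t_k)^{1/k}.$$
If $t^{k-1}>n$, set $Z_{\boldsymbol\ell}=0$. Otherwise, draw independent uniform cubes $Q_{\nu,i}\in\mathcal Q_{\ell_\nu}$ for $\nu\le k$ and $i\le n$, and set
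$$Z_{\boldsymbol\ell}=\int\hat p(y)\prod_{\nu=1}^k\Big(\frac{m_{\ell_\nu}}n\sum_{i=1}^nD_{Q_{\nu,i}}(y)\Big)dy. \tag{8}$$
We estimate $I_k$ by $\sum_{\boldsymbol\ell}Z_{\boldsymbol\ell}$. No evaluation point depends on $g$, and there are $O(n\log^K(1/\sigma))$ of them.

**Theorem 2.** *For any $w\ge1$ and any $x>\kappa(\lambda)$, this estimator has root-mean-square error $o(\varepsilon)$, uniformly over $\mathcal G$.*

*Proof.* The estimator (8) is unbiased for $I_{\boldsymbol\ell}$. Split each of its factors into the mean $D_{\ell_\nu}$ and an average of $n$ centered terms, and expand the product. The resulting terms are mutually orthogonal. Centering in an independent argument does not increase a second moment, so
$$\mathbb V[Z_{\boldsymbol\ell}]\le\sum_{\emptyset\ne S\subset\{1,\dots,k\}}\ \prod_{\nu\in S}\frac{m_{\ell_\nu}}n\sum_{(Q_\nu)_{\nu\in S}}\Big(\hat{\mathbb E}\Big[\prod_{\nu\in S}D_{Q_\nu}\prod_{\nu\notin S}D_{\ell_\nu}\Big]\Big)^2,$$
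where $Q_\nu$ ranges over $\mathcal Q_{\ell_\nu}$.

The inner expectation equals $\hat{\mathbb E}[1_E\prod_{\nu=1}^kV_{\ell_\nu}(\theta_\nu,Y)]$, with $E=\{\theta_\nu\in Q_\nu\text{ for all }\nu\in S\}$. For fixed $S$ these events partition the probability space. By the Cauchy–Schwarz and Hölder inequalities, the inner sum is at most
$$C\max_E\hat{\mathbb P}[E]\,\prod_{\nu=1}^k\rho_{\ell_\nu}^2.$$
Apply Lemma 2, giving the role of $A_1$ to an index $\nu^*\in S$ with the largest $t_\nu$. This yields
$$\prod_{\nu\in S}\frac{m_{\ell_\nu}}n\,\max_E\hat{\mathbb P}[E]\le\frac Cn\prod_{\nu\in S\setminus\{\nu^*\}}t_\nu\le\frac Cn\,\frac{t_1\cdots t_k}{\max_\nu t_\nu}\le\frac{Ct^{k-1}}n.$$
Also $\rho_{\ell_\nu}\le\rho\,t_\nu^{-s}$. Using (7) when $Z_{\boldsymbol\ell}$ is set to zero, we obtain in both cases
$$\big(\mathbb E[(Z_{\boldsymbol\ell}-I_{\boldsymbol\ell})^2]\big)^{1/2}\le Ce_k(t),\qquad e_k(t):=\rho^kt^{-sk}\min\Big\{1,\sqrt{t^{k-1}/n}\Big\}.$$

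We claim that $e_k(t)=O(\sigma^{\lambda+\eta})$ for some $\eta>0$. If $k\notin\mathcal K$ or $n\ge\sigma^{-d}$, then
$$e_k(t)\le\rho/\sqrt n=O(\sigma^{(s+1/2)x-1}),$$
and this exponent exceeds $\lambda$ because $x>\kappa_1$.

Otherwise $1\le t\le\sigma^{-d}/n$, and $t^{(k-1)/2-sk}$ increases with $t$. We then have two bounds. Using the second entry of the minimum at $t=\sigma^{-d}/n$ gives
$$e_k(t)\le C\sigma^{k(r-1)-d(k-1)/2+kx/2}.$$
Over all $t\ge1$, the function $e_k$ is largest at $t^{k-1}=n$, which gives
$$e_k(t)\le C\sigma^{sxk^2/(k-1)-k}.$$
The first exponent exceeds $\lambda$ exactly when $x$ exceeds the first entry in (3). The second does so exactly when $x$ exceeds the second entry. Since $x>\kappa_k$, the claim follows.

There are $O(\log^K(1/\sigma))$ multi-indices, so their total error is $o(\varepsilon)$. The estimate of $\mathbb E[X]$ has error $O(\rho/\sqrt n)=o(\varepsilon)$. The two truncation errors are $o(\varepsilon)$ by the choice of $K$ and $L$. ∎

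### 3.4 Lower bounds

Fix a nonzero smooth function $\chi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. For a cube $Q$, let $\chi_Q$ be its translated and rescaled copy on $Q$.

We shall use the first variation of $U$. For bounded $g$ and $v$, differentiating (2) under the integral gives
$$\frac{d}{dt}U(g+tv)\Big|_{t=0}=\frac1\sigma\mathbb E\big[v(\theta)\cdot\mathbb E[\epsilon\,|\,Y]\big]=\frac1{\sigma^2}\mathbb E\big[v(\theta)\cdot(g(\theta)-g(\theta'))\big]. \tag{9}$$
Here $\theta'$ is a posterior draw in model (1), conditionally independent of $\theta$ given $Y$. The first equality uses $\sigma\nabla\log p(Y)=-\mathbb E[\epsilon\,|\,Y]$, and the second uses $\mathbb E[v(\theta)\cdot\epsilon]=0$.

Our first bound holds for adaptive algorithms as well. Note that $\kappa_1\ge1/s$ if and only if $\lambda\ge1/(2s)$.

**Theorem 3.** *If $w\ge1$ and $\lambda\ge1/(2s)$, then $n^{\rm ad}(\varepsilon,\sigma)\ge c\,\sigma^{-\kappa_1}$.*

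*Proof.* Fix disjoint cubes $B_0,B_1\subset[0,1]^d$. Divide $B_1$ into $m=\lfloor c_1\sigma^{-\kappa_1/d}\rfloor^d$ equal cubes $Q$, where $c_1\le1$. With $\rho=c_0\sigma^{s\kappa_1-1}\le c_0$, let the first coordinate of $g$ be
$$\sigma\Big(-\chi_{B_0}+\rho\sum_Q\omega_Q\chi_Q\Big),\qquad \omega_Q\in[0,1],$$
and let the other coordinates vanish. For small $c_0$, chosen independently of $c_1$, we have $g\in\mathcal G$ and $|g|\le\sigma$.

By the Cauchy–Schwarz inequality, the joint density of $(\theta,\theta')$ satisfies
$$\int\frac{\varphi_\sigma(y-g(\theta))\varphi_\sigma(y-g(\theta'))}{p(y)}dy\ge e^{-|g(\theta)-g(\theta')|^2/(4\sigma^2)}\ge e^{-1}.$$
For $\theta\in Q$, the first coordinate of $g(\theta)-g(\theta')$ is at least $\sigma(\chi_{B_0}(\theta')-\rho)$. After decreasing $c_0$ if necessary, (9) gives
$$\frac{\partial U}{\partial\omega_Q}\ge\rho\Big(\int\chi_Q\Big)\Big(e^{-1}\int\chi_{B_0}-\rho\Big)\ge\frac{c\rho}m.$$

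Now let the $\omega_Q$ be independent and uniform on $\{0,1\}$. Condition on the random numbers of an algorithm and on all the answers it receives. The bits of the cubes whose interiors it has not visited remain independent and uniform. By Bessel's inequality, each of them contributes at least $(c\rho/2m)^2$ to the conditional variance of $U$.

If the expected cost is at most $m/2$, the average mean square error is therefore at least $c^2\rho^2/(8m)\ge c^2c_0^2c_1^{-d}\varepsilon^2/8$. This exceeds $\varepsilon^2$ for small $c_1$. ∎

The remaining terms of $\kappa$ come from one construction. It folds $k+1$ regions of the parameter space over each other with random offsets, and hides a bias in the product of $k$ signs lying above the same response.

**Theorem 4.** *Let $w>d$ and $k\ge2$. Suppose that $0<u\le d$ and $a>0$ satisfy*
$$a\ge su-1,\qquad ka<\lambda<a+u/2. \tag{10}$$
*Then $n^{\rm non}(\varepsilon,\sigma)\ge c\,\sigma^{-u(1-1/k)-2(\lambda/k-a)}$.*

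*Proof.* **Step 1: the models.** Fix disjoint closed cubes $B_0,\dots,B_k\subset(0,1)^d$ of side $2b$. Fix smooth functions $\zeta_\nu:[0,1]^d\to[0,1]$ with disjoint supports and with $\zeta_\nu=1$ on $B_\nu$. Put
$$\mu=\lceil\sigma^{-u/d}\rceil,\qquad m=\mu^d,\qquad \delta=b/\mu,\qquad \mathcal J=\{0,\dots,\mu-1\}^d.$$
Since $u\le d$, we have $\delta\ge c\sigma$. Divide each $B_\nu$ into *cells* of side $\delta$.

Let $\tau_\nu$ be the lower corner of $B_\nu$ plus $\delta$ times a uniform element of $\mathcal J$, independently for each $\nu$. For $i\in\mathcal J$, the cube $Q_{i,\nu}=\tau_\nu+\delta(i+[0,1]^d)$ is a cell of $B_\nu$. We call $Q_{i,1},\dots,Q_{i,k}$ the $i$-th *group*.

With $\rho=c_0\sigma^a$ and signs $\omega_{i,\nu}\in\{-1,1\}$, define
$$\psi(\theta)=c_0\sum_{\nu=0}^k\zeta_\nu(\theta)(\theta-\tau_\nu),\qquad \hat g=(\psi,\ \sigma\zeta_0,\ 0,\dots,0),$$
$$g=\hat g+\rho\sigma\sum_{i\in\mathcal J}\sum_{\nu=1}^k\omega_{i,\nu}\,\chi_{Q_{i,\nu}}\,\mathbf e_{d+1},$$
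where $\mathbf e_{d+1}$ is the $(d+1)$-th unit vector. The condition $a\ge su-1$ gives $\rho\sigma\delta^{-r}\le Cc_0$, so $g\in\mathcal G$ for small $c_0$. The map $\psi$ sends each of $Q_{i,0},\dots,Q_{i,k}$ onto the same cube $c_0\delta(i+[0,1]^d)$.

Consider two laws $\mathbb P_+$ and $\mathbb P_-$ for the signs. Under both, different groups are independent. The signs of group $i$ have probability mass function
$$2^{-k}\Big(1\pm\beta\prod_{\nu=1}^k\omega_{i,\nu}\Big),\qquad \beta=C_1\varepsilon\rho^{-k}.$$
The constant $C_1$ is chosen in Step 3, and $\beta\to0$ because $ka<\lambda$. A product of distinct signs has mean $(\pm\beta)^j$ if it consists of exactly $j$ complete groups, and mean zero otherwise.

In Steps 2–4 the offsets $\tau_\nu$ are fixed, and all bounds are uniform in them.

**Step 2: the difference of the means.** Coordinates beyond $d+1$ carry no information, so we omit them and write $y=(y',\sigma z)$ with $y'\in\mathbb R^d$. In the surrogate model, $(y',z)$ has density $\varphi_1(z)A(y',z)$, where
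$$A(y',z)=\int\varphi_\sigma(y'-\psi(\theta))\,e^{z\zeta_0(\theta)-\zeta_0(\theta)^2/2}\,d\theta.$$
On a cell $Q=Q_{i,\nu}$ with $\nu\ge1$ we have $W_g=\exp(\omega_{i,\nu}\rho\chi_Qz-\rho^2\chi_Q^2/2)$. Elsewhere $W_g=1$. Separating the even and odd parts in each sign gives
$$R-1=H+\sum_{i\in\mathcal J}\sum_{\nu=1}^k\omega_{i,\nu}\frac{F_i}A,\qquad F_i(y',z)=\int_Q\varphi_\sigma(y'-\psi)\,e^{-\rho^2\chi_Q^2/2}\sinh(\rho\chi_Qz)\,d\theta.$$
Here $H$ does not depend on the signs, and $F_i$ is the same for every cell $Q$ of group $i$.

For either value of a sign, $|W_g-1|\le\rho(1+|z|)e^{|z|}$. Hence
$$|H|+k\sum_i|F_i|/A\le2\rho(1+|z|)e^{|z|}.$$
It follows that $I_j$ is a polynomial of degree at most $j$ in the signs, and that the absolute values of its coefficients sum to $O(\rho^j)$. Also, $\mathbb E[X]=\int(\hat p-p)\log\hat p$ is affine in the signs.

We now compare the means of (5) under the two laws. The terms $\mathbb E[X]$ and $I_j$ with $j<k$ have equal means. For $j>k$, the means of $I_j$ differ by $O(\beta\rho^j)$. In $I_k$ only the products over a complete group matter, and the product over group $i$ has coefficient $k!\,\hat{\mathbb E}[(F_i/A)^k]$. Taking $K\ge k$ with $a(K+1)>\lambda$, we obtain
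$$\mathbb E_-[U]-\mathbb E_+[U]=2(k-2)!\,\beta\,\Gamma+O(\beta\rho^{k+1})+o(\varepsilon),\qquad \Gamma=\sum_i\hat{\mathbb E}[(-F_i/A)^k]. \tag{11}$$

**Step 3: the leading term does not vanish.** The function $F_i$ is odd in $z$ and nonnegative for $z\ge0$, and $A$ increases with $z$. Pairing $z$ with $-z$ gives, for either parity of $k$,
$$\Gamma\ge\sum_i\int\!\!\int_0^\infty F_i(y',z)^k\big[A(y',-z)^{1-k}-A(y',z)^{1-k}\big]\varphi_1(z)\,dz\,dy',$$
with a nonnegative integrand. Put
$$f_i(y')=\int\chi_{Q_{i,0}}(\theta)\varphi_\sigma(y'-\psi(\theta))\,d\theta,\qquad f=\max_if_i,\qquad \bar p(y')=\int\varphi_\sigma(y'-\psi(\theta))\,d\theta.$$
For $1\le z\le2$ we have $F_i\ge e^{-1/2}\rho f_i$ and $A(y',z)\le e^2\bar p$. Keeping only the contribution of $B_0$, where $\zeta_0=1$, we also have
$$A(y',z)-A(y',-z)\ge2e^{-1/2}\sinh(1)\,f\ge f.$$
By the mean value theorem, the square bracket above is then at least $cf\bar p^{-k}$. Jensen's inequality for the probability density $\bar p$ yields
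$$\Gamma\ge c\rho^k\int f^{k+1}\bar p^{-k}\,dy'\ge c\rho^k\Big(\int f\,dy'\Big)^{k+1}.$$

The cubes $\psi(Q_{i,0})$ have disjoint interiors and side at least $c\sigma$. A Gaussian of scale $\sigma$ centered in one of them assigns it probability at least $c$. Thus
$$\int f\,dy'\ge\sum_i\int_{\psi(Q_{i,0})}f_i\,dy'\ge c\sum_i\int\chi_{Q_{i,0}}\ge c.$$
So $\Gamma\ge c\rho^k$. By (11), a sufficiently large fixed $C_1$ ensures
$$\mathbb E_-[U]-\mathbb E_+[U]\ge20\varepsilon. \tag{12}$$

**Step 4: concentration.** Changing the signs of one group changes $g$ by at most $2\rho\sigma$, on a set of volume $O(1/m)$. By the first formula in (9) and Hölder's inequality, this changes $U$ by $O(\rho m^{-1+1/j})$ for any fixed $j\ge2$. The Efron–Stein inequality gives
$$\mathbb V_\pm[U]=O(\rho^2m^{-1+2/j}).$$
Since $\lambda<a+u/2$, this is $o(\varepsilon^2)$ for large $j$. Hence $|U-\mathbb E_\pm[U]|\le\varepsilon$ with $\mathbb P_\pm$-probability $1-o(1)$.

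**Step 5: few groups are observed completely.** Take a non-adaptive algorithm with error at most $\varepsilon$ and expected cost at most $n$, and put $n'=\lceil20n\rceil$. Call a cell *touched* if its interior contains one of the first $n'$ points of the algorithm's sequence. The set of touched cells is independent of the offsets.

For fixed $i$, the cells $Q_{i,1},\dots,Q_{i,k}$ are independent, and each is uniform on a set of $m$ cells. So the number $N$ of groups with all $k$ cells touched satisfies $\mathbb E[N]\le m(n'/m)^k$. Suppose that
$$m(n'/m)^k\le\frac1{12\beta^2}. \tag{13}$$
Then $N\le1/(6\beta^2)$ with probability at least $1/2$.

Condition on the offsets and on the algorithm's random numbers. The first $n'$ answers depend only on the signs of touched cells. In a group that is not completely touched, these signs are uniform under both laws. A completely touched group contributes Kullback–Leibler divergence $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. If $N\le1/(6\beta^2)$, Pinsker's inequality bounds the total variation distance between the two laws of the answers by $1/2$. Consequently, if a fair coin selects $\mathbb P_+$ or $\mathbb P_-$, any test based on the offsets, the random numbers and these answers errs with probability at least $1/8$.

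Consider the test that runs the algorithm for at most $n'$ evaluations and selects the law whose mean $\mathbb E_\pm[U]$ is nearer to the output. By (12), it can err only in the following cases.

- The algorithm has not stopped. This has probability at most $1/20$.
- $U$ is further than $\varepsilon$ from its mean. This has probability $o(1)$.
- The output is at distance at least $9\varepsilon$ from $U$. This has probability at most $1/81$.

These probabilities sum to less than $1/8$, so (13) is false. Therefore $n'\ge c\,m^{1-1/k}\beta^{-2/k}$, which is the stated bound. ∎

*Proof of Theorem 1.* Theorem 2 gives the upper bound. For the lower bound, put $u_0=\max\{1/s,\kappa_1\}$.

If $\lambda\ge1/(2s)$, then $u_0=\kappa_1$, and Theorem 3 gives the exponent $u_0$. If $\lambda<1/(2s)$, then $u_0=1/s$. In this case $u=1/s\le d$ and $a=\lambda/(2k)$ satisfy (10) for every $k\ge2$. Theorem 4 gives an exponent of at least $(1-1/k)/s$, and we let $k\to\infty$.

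It remains to treat $k\in\mathcal K$ with $\kappa_k>u_0$. For $a=su-1$, the exponent in Theorem 4 is
$$x_k(u)=u\Big(1-2s-\frac1k\Big)+2+\frac{2\lambda}k=u+\frac2k\Big(\lambda-ka-\frac u2\Big).$$
This is strictly increasing in $u$, and (3) says that
$$\kappa_k=x_k(u_k),\qquad u_k=\min\{d,(1+\lambda/k)/s\}.$$
At $u=u_0$ we have $a\ge0$ and $a+u/2\ge\lambda$, so $x_k(u_0)\le u_0$. Thus $\kappa_k>u_0$ forces $u_k>u_0$. Every $u\in(u_0,u_k)$, with $a=su-1$, satisfies the hypotheses of Theorem 4. Letting $u\uparrow u_k$ gives the exponent $\kappa_k$. ∎

**Remark 1.** The last paragraph also shows that $\kappa(\lambda)=u_0$ whenever $u_0\ge d$. This always holds for $r=1$. It also holds for all sufficiently large $\lambda$, where the cost is $(\varepsilon\sigma)^{-2d/(d+2r)+o(1)}$.

**Remark 2.** Suppose that each evaluation reveals $g$ on the whole ball of radius $\sigma\log(1/\sigma)$ around its point. Such a ball meets $O(\log^d(1/\sigma))$ cells, so Theorem 4 loses only this factor. Hence, whenever $\kappa(\lambda)>\kappa_1$, adaptive sampling inside such balls around preassigned points cannot lower the exponent. This is relevant to the Laplace proposal in [8]. Where the Jacobian of $g$ is uniformly nondegenerate, that proposal concentrates within distance of order $\sigma$ of the parameter that generated the data.

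### 3.5 Allowing importance sampling

We now let the algorithm sample from the posterior of a global surrogate. For small $\lambda$ we use inverse binomial sampling, a classical unbiased estimator of the logarithm of a probability [7, 16].

**Theorem 5.** *Let $w\ge1$.*

1. *If $\lambda\ge1/(2s)$, then $n^{\rm ad}(\varepsilon,\sigma)=\sigma^{-\kappa_1+o(1)}$.*
2. *If $\lambda<1/(2s)$, then $n^{\rm ad}(\varepsilon,\sigma)\le C\sigma^{-x}\log^2(1/\sigma)$, where $x=\dfrac{2\lambda+w}{1+sw}<\dfrac1s$.*

*Proof.* For the first part, the lower bound is Theorem 3. Fix $x>\kappa_1\ge1/s$, and choose $n,\hat g,\rho,K$ as in Section 3.3. By conditional independence,
$$I_k=\hat{\mathbb E}\prod_{\nu=1}^k\big(W_g(\theta_\nu,Y)-1\big).$$
One sample of this product needs $k$ evaluations of $g$, and its second moment is $O(\rho^{2k})$ by (4). Average $n$ samples for each $k\le K$, and $n$ samples of $X$. By (5), the error is $O(\rho/\sqrt n+\rho^{K+1})=o(\varepsilon)$, at cost $O(n)$.

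For the second part, use $O(\sigma^{-x})$ evaluations to build an interpolant $\hat g$ with $\|g-\hat g\|_\infty\le\rho\sigma$, where $\rho=C\sigma^{sx-1}\ge1$. Put
$$\tilde\sigma=\sigma\sqrt{1+\rho^2},\qquad B=e^{1/2}(1+\rho^2)^{w/2},\qquad \tilde p(y)=\int\varphi_{\tilde\sigma}(y-\hat g(\theta))\,d\theta.$$
The inequality $|v+v'|^2/(1+\rho^2)\le|v|^2+|v'|^2/\rho^2$ shows that
$$\varphi_\sigma(y-g(\theta))\le B\,\varphi_{\tilde\sigma}(y-\hat g(\theta)). \tag{14}$$

Draw $Y$ from (1). Then repeatedly propose a point from the density $\varphi_{\tilde\sigma}(Y-\hat g(\cdot))/\tilde p(Y)$, and accept it with probability equal to the ratio of the left side of (14) to the right side. Let $T$ be the index of the first acceptance. Given $Y$, it is geometric with success probability $\alpha=p(Y)/(B\tilde p(Y))$. Hence
$$\mathbb E[T]=B,\qquad \mathbb E\Big[\sum_{1\le j<T}\frac1j\,\Big|\,Y\Big]=\sum_{j\ge1}\frac{(1-\alpha)^j}j=-\log\alpha.$$
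So $\Xi=\sum_{1\le j<T}1/j-\log(B\tilde p(Y))$ has mean $-\int p\log p$.

The harmonic sum is at most $1+\log T$. Its second moment is at most $(1+\log B)^2$, because $(1+\log t)^2$ is concave on $[1,\infty)$. Also, (6) with $g$ in place of $\hat g$, together with (14), gives
$$c\,\sigma^{d-w}e^{-|\epsilon|^2}\le p(Y)\le B\tilde p(Y)\le C\sigma^{-w}.$$
Thus $\mathbb E[\Xi^2]\le C\log^2(1/\sigma)$. By (2), averaging $O(\varepsilon^{-2}\log^2(1/\sigma))$ copies of $\Xi$ gives $U$ to accuracy $\varepsilon$. Each copy has expected cost $B+1=O(\rho^w)$, and $2\lambda+w(1-sx)=x$. ∎

**Corollary 1.** *Let $w>d$ and $\lambda>0$. Adaptive algorithms attain a strictly smaller cost exponent than non-adaptive ones if and only if $\kappa(\lambda)>\kappa_1$.*

*Proof.* For $\lambda\ge1/(2s)$, compare Theorem 1 with the first part of Theorem 5. For $\lambda<1/(2s)$, both conditions hold, since $\kappa(\lambda)\ge1/s>\kappa_1$ and the second part gives an exponent below $1/s$. ∎

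## 4 Examples

The following examples concern the worst case over $\mathcal G$, with $w>d$.

### 4.1 Few parameters

The pharmacokinetic example in [8] has $d=3$ and $w=15$. For the class with these dimensions and $r=2$, the set $\mathcal K$ is empty, and
$$\kappa(\lambda)=\max\{3/2,\ 6(1+\lambda)/7\}.$$
Importance sampling improves the exponent exactly when $\lambda<3/4$, that is, when $N_e=\varepsilon^{-\gamma}$ with $\gamma>8/3$. In that range it attains the exponent $(2\lambda+15)/11$.

### 4.2 Infinitely many regimes

Let $2\le r<d/2$ and $\lambda<\min\{2,1/(2s)\}$. Then $\kappa_1<1/s$. Moreover $(1+\lambda/k)/s\le d$ for all $k\ge2$, so the second entry in (3) is the smaller one:
$$\kappa_k=\frac1s\Big(1+\frac{\lambda-1}k-\frac\lambda{k^2}\Big).$$
For $\lambda\le1$ this gives $\kappa(\lambda)=1/s$. For $\lambda>1$, we have $\kappa_k\ge\kappa_{k+1}$ exactly when
$$\lambda\ge\lambda_k:=\Big(1-\frac1k-\frac1{k+1}\Big)^{-1}.$$
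Since $\lambda_k\downarrow1$ and $\kappa_k\to1/s$, for every sufficiently large $k$ we obtain
$$\kappa(\lambda)=\frac dr\Big(1+\frac\lambda k\Big)\Big(1-\frac1k\Big)\qquad\text{for }\lambda_k\le\lambda\le\lambda_{k-1}.$$
These linear pieces have distinct slopes. Thus $\kappa$ has infinitely many breakpoints. They accumulate at $\lambda=1$, which corresponds to $N_e=\varepsilon^{-2}$.

### 4.3 An arbitrarily large gap

Let $r\ge2$, $d=4r^2$ and $\lambda=2r$, so that $N_e=\varepsilon^{-1/r}$. Then $\lambda=1/(2s)$ and $\kappa_1=4r$. Also $2\in\mathcal K$, and
$$\kappa_2=\min\{2r^2+2,\ 2r^2+2r\}=2r^2+2.$$
Theorems 1 and 5 give
$$n^{\rm ad}=\varepsilon^{-2+o(1)},\qquad n^{\rm non}\ge\varepsilon^{-r-1/r+o(1)}.$$
Importance sampling from a surrogate posterior therefore keeps the exponent $2$ of [8]. Every non-adaptive algorithm needs more than $\varepsilon^{-r}$ evaluations once $\varepsilon$ is small, although the number of repetitions grows only like $\varepsilon^{-1/r}$.

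## 5 Conclusion

For a uniform prior, Gaussian noise and $C^r$ forward models with $w>d$, we have determined the optimal cost exponent of non-adaptive estimation of the expected information gain, for every power-law relation between accuracy and noise level. This limits what preassigned QMC points, sample reuse and control variates can add to the estimator of [8]. It also identifies the regimes in which adaptive sampling is needed to reach the best exponent.

Three questions are not settled here.

- **Few outputs.** Theorems 2, 3 and 5 hold for all $w$, but Theorem 4 uses an output direction transverse to the folded regions. We have not determined the non-adaptive exponent in general for $w\le d$.
- **Subpolynomial factors.** Theorem 1 leaves a factor $\sigma^{o(1)}$ undetermined. For $\lambda\le\min\{1,1/(2s)\}$, narrowing it would seem to require letting $k$ and $K$ grow as $\sigma\to0$.
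- **Arithmetic work.** Our lower bounds also bound total work, but our upper bounds count only evaluations of $g$. We have not bounded the work needed for $U(\hat g)$, for the integrals (8), or for sampling the surrogate posterior.
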